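# EQUALITY IN CLARKE'S SUBDIFFERENTIAL CALCULUS FOR FUNCTIONS IN GENERAL POSITION

Claude

*Autonomous unpublished manuscript*

**Abstract**

The rules of Clarke and Rockafellar for the subgradients of a sum or a composition are inclusions. They are usually turned into equations by assuming that all the functions are subdifferentially regular. This paper shows that an arbitrarily small translation has the same effect. If $f$ and $g$ are any extended-real-valued functions on a separable Banach space, then for all $b$ outside a meagre set, the sum rule for $f+g(\cdot+b)$ is an equation at every point where Rockafellar's hypotheses for the inclusion hold. Corresponding results are proved for composition with a strictly differentiable mapping and, in finite dimensions, for compositions of locally Lipschitzian mappings.

The exceptional translations form a null set if $g$ is locally Lipschitzian and $g$ or $-g$ is regular. They lie on countably many Lipschitz hypersurfaces if $g$ is finite, continuous, and convex or concave. In $\mathbf R^n$ the meagre bound and the hypersurface bound are best possible. Nevertheless, for any two locally Lipschitzian functions on $\mathbf R^n$, the sum rule is an equation at a prescribed point for almost every translation.

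## 1. Introduction

Let $f$ and $g$ be extended-real-valued functions on a Banach space, and let $\partial$ denote the set of subgradients in the sense of Clarke and Rockafellar. The basic rule of calculation is

$$\partial(f+g)(x)\subset\partial f(x)+\partial g(x).\tag{1.1}$$

Clarke proved it for locally Lipschitzian functions (see [**5**]). Rockafellar [**15**] proved it for arbitrary $f$, provided that $g$ is directionally Lipschitzian and an interiority condition holds. He deduced a similar rule for composition with a strictly differentiable mapping.

An inclusion loses information. For $f(x)=|x|$ and $g(x)=-|x|$, the two sides of (1.1) at the origin are $\{0\}$ and $[-2,2]$. In general, a point can pass the calculated test $0\in\partial f(x)+\partial g(x)$ without being *substationary*, that is, without satisfying $0\in\partial(f+g)(x)$.

Subdifferential regularity was introduced in [**15**], extending a notion of Clarke, in order to secure equality. Apart from the cases of a smooth summand or a surjective derivative, some form of regularity of all the functions has remained the standard hypothesis [**5**, § 2.3], [**16**, Chapter 10], [**14**]. It is a severe one, since a single concave kink violates it.

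More is known for functions with a finite structure. Tian and So [**18**, **19**] have characterized equality for certain network losses and for differences of convex piecewise affine functions. Lee, Park and Aiken [**12**] and Baumgärtner and Bethke [**1**] have shown that the formal chain rule produces subgradients for suitable piecewise smooth networks, when the biases are among the variables of differentiation. For smooth or semialgebraic data, Sard's theorem yields generic optimality conditions [**17**, **6**].

In the example above, equality is restored by translating $g$, because the two kinks move apart. This explanation cannot be general. In the plane, two curves of kinks can cross in a way that no small translation removes. A Lipschitzian function on the line can have $\partial f(x)=[-1,1]$ at every point. Nor can one appeal to transversality, since Sard's theorem already fails for $C^1$ functions [**22**].

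We shall show that translation restores equality all the same, and determine how many translations have to be avoided. The two operations of [**15**] are treated together by means of the family

$$h_b(x)=f(x)+g(F(x)+b),\qquad b\in E_1.\tag{1.2}$$

Here $E$ and $E_1$ are separable Banach spaces, and $F\colon E\to E_1$ is strictly differentiable at the points considered.

In § 3 the directionally Lipschitzian property of $g$, which gives the usual inclusion under the interiority condition, is found to give the *opposite* inclusion without that condition. This holds for all $b$ outside one meagre set, simultaneously at all points. Nothing is assumed about $f$, not even semicontinuity.

Since a meagre set can have full measure, random translations require different arguments. These are given in § 4, with the following results.

(i) For almost every $b$, equality holds at all points where $g$ is Lipschitzian and $g$ or $-g$ is regular. Again $f$ is arbitrary.

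(ii) For the sum of any two locally Lipschitzian functions, equality holds at a point chosen in advance for all $b$ outside a Haar null set.

(iii) Only countably many Lipschitz hypersurfaces of translations need be excluded if $g$ is finite, continuous, and convex or concave. The same is true for the sum of a locally Lipschitzian function and the indicator of an epi-Lipschitzian set, with no regularity of either.

Non-smooth inner mappings are treated in § 5, in finite dimensions. In § 6 we show that every meagre subset of $\mathbf R^n$ consists of exceptional translations for some pair of Lipschitzian functions, and we prove the corresponding converse for hypersurfaces. The last section draws the consequences for substationary points. All the results concern Clarke's subgradients, and none of them asserts equality for a particular, given $b$.

## 2. Subderivatives and obstacles

We write $B(y,\varepsilon)$ for an open ball. In sums of functions, $\infty-\infty=+\infty$. If $f(x)$ is finite, the *subderivative* and the subgradient set are

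$$f^\uparrow(x;y)=\sup_{\varepsilon>0}\ \limsup_{\substack{(x',\alpha')\to(x,f(x))\\ (x',\alpha')\in\operatorname{epi}f,\ t\downarrow0}}\ \inf_{y'\in B(y,\varepsilon)}\frac{f(x'+ty')-\alpha'}{t},\tag{2.1}$$

$$\partial f(x)=\{z\in E^*\mid\langle y,z\rangle\le f^\uparrow(x;y)\text{ for all }y\}.$$

If $f$ is Lipschitzian near $x$, then $f^\uparrow(x;y)$ equals

$$f^\circ(x;y)=\limsup_{x'\to x,\ t\downarrow0}\,[f(x'+ty)-f(x')]/t.$$

This is the support function of $\partial f(x)$. It is upper semicontinuous in $x$ and Lipschitzian in $y$. Such an $f$ is *regular* at $x$ if the one-sided derivative $f'(x;y)$ exists and equals $f^\circ(x;y)$ for all $y$.

For the indicator $\psi_C$ of a set $C$, the subderivative at $x\in C$ is the indicator of the Clarke tangent cone $T_C(x)$, and $\partial\psi_C(x)$ is the normal cone $N_C(x)$.

A function $g$, finite at $u$, is *directionally Lipschitzian* there if, for some $\bar v$, the quotient $[g(u'+tv')-\beta']/t$ is bounded above for $(u',\beta')\in\operatorname{epi}g$ near $(u,g(u))$, $v'$ near $\bar v$, and small $t>0$. The vectors $\bar v$ with this property then form the set $\operatorname{int}\{v\mid g^\uparrow(u;v)<\infty\}$ [**15**, § 2]. A set is *epi-Lipschitzian* at $u$ if its indicator is directionally Lipschitzian there.

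Until the end of § 4, we fix separable Banach spaces $E$ and $E_1$, extended-real-valued functions $f$ on $E$ and $g$ on $E_1$, and a mapping $F\colon E\to E_1$. Call $x$ *admissible for $b$* if $f(x)$ and $g(F(x)+b)$ are finite and there is a continuous linear $A\colon E\to E_1$ with

$$\lim_{x'\to x,\ y'\to y,\ t\downarrow0}\frac{F(x'+ty')-F(x')}{t}=Ay\quad\text{for all }y.\tag{2.2}$$

The case $y=0$ shows that $F$ is then Lipschitzian near $x$. We always write $u=F(x)+b$.

Suppose that $x$ is admissible for $b$, that $g$ is directionally Lipschitzian at $u$, and that

$$f^\uparrow(x;\bar y)<\infty\quad\text{and}\quad A\bar y\in\operatorname{int}\{v\mid g^\uparrow(u;v)<\infty\}\quad\text{for some }\bar y.\tag{2.3}$$

By (2.2), the function $g(F(\cdot)+b)$ is then directionally Lipschitzian at $x$ with respect to $\bar y$. Hence Theorems 2 and 3 of [**15**] give

$$\partial h_b(x)\subset\partial f(x)+A^*\partial g(u).\tag{2.4}$$

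If $g$ is Lipschitzian near $u$, condition (2.3) holds with $\bar y=0$.

Our goal is the opposite estimate

$$h_b^\uparrow(x;y)\ge f^\uparrow(x;y)+g^\uparrow(u;Ay)\quad\text{whenever neither term on the right is }-\infty.\tag{2.5}$$

By the definition of subgradients, it implies

$$\partial h_b(x)\supset\partial f(x)+A^*\partial g(u).\tag{2.6}$$

Let us call a point $(x',\alpha')\in\operatorname{epi}f$ an *obstacle for $f$ of type $(t,Y,\alpha)$* if

$$f(x'+ty')>\alpha'+t\alpha\quad\text{for all }y'\in Y.$$

Two facts can be read off from (2.1).

(2.7) If $f^\uparrow(x;y)<\gamma$ and $Y$ is a neighbourhood of $y$, then for some $\lambda>0$, some neighbourhood of $(x,f(x))$ contains no obstacle of type $(t,Y,\gamma)$ with $0<t<\lambda$.

(2.8) If $f^\uparrow(x;y)>\alpha$, there is a ball $Y$ about $y$ such that every neighbourhood of $(x,f(x))$ contains obstacles of type $(t,Y,\alpha)$ with $t$ arbitrarily small.

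To prove (2.5), an obstacle for $f$ and one for $g$ must be brought to the same scale $t$ and the same place. The first proposition deals with the scale. It is a discrete relative of Treiman's characterization of the tangent cone [**20**], and it needs no semicontinuity.

PROPOSITION 1. *Let $\alpha<f^\uparrow(x;y)$ be real. There is a ball $Y$ about $y$ such that every neighbourhood $W$ of $(x,f(x))$ contains an obstacle of type $(t,Y,\alpha)$ for all sufficiently small $t>0$.*

*Proof.* Take $\alpha<\alpha_1<f^\uparrow(x;y)$. Let $B(y,2\varepsilon)$ be the ball given by (2.8) for $\alpha_1$, and put $Y=B(y,\varepsilon)$. Given $W$, choose an obstacle $(x_0,\alpha_0)$ of type $(s,B(y,2\varepsilon),\alpha_1)$ so near $(x,f(x))$, and with $s$ so small, that

$$(x_0+\tau y',\alpha_0+\tau\alpha)\in W\quad\text{for }0\le\tau\le s,\ y'\in Y.$$

Put $N=\lfloor s/t\rfloor$ and $\theta=Nt/s$. For all small $t$ we have $N\ge1$, $\theta Y\subset B(y,2\varepsilon)$ and $\theta\alpha\le\alpha_1$.

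Suppose that for such a $t$ there is no obstacle of type $(t,Y,\alpha)$ in $W$. We can then choose $y_1,\dots,y_N\in Y$ successively so that

$$(x_0+t(y_1+\dots+y_j),\ \alpha_0+jt\alpha)\in\operatorname{epi}f.$$

Each of these points lies in $W$, because $Y$ is convex, so the construction does not stop early. The mean $\hat y\in Y$ of $y_1,\dots,y_N$ satisfies

$$f(x_0+s\theta\hat y)\le\alpha_0+s\theta\alpha\le\alpha_0+s\alpha_1.$$

This contradicts the choice of $(x_0,\alpha_0)$. ∎

Now fix countable bases for the open sets of $E\times\mathbf R$ and of $E$. For basic sets $W$ and $Y$, and rationals $\gamma$ and $\lambda>0$, put

$$Z(W,Y,\gamma,\lambda)=\{b\mid W\text{ contains no obstacle for }h_b\text{ of type }(t,Y,\gamma)\text{ with }0<t<\lambda\}.$$

Let $\mathcal K$ be the family of the closures of these sets. It is countable and depends only on $f$, $g$ and $F$. The next proposition says that when (2.5) fails, $b$ lies in a member of $\mathcal K$ which, suitably translated, avoids the obstacles for $g$ that are interior to its epigraph.

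PROPOSITION 2. *Let $x$ be admissible for $b$, let $v=Ay$, and let $\alpha,\beta$ be real numbers with*

$$\alpha<f^\uparrow(x;y),\qquad h_b^\uparrow(x;y)<\alpha+\beta.$$

*For each $\varepsilon>0$ there exist $K\in\mathcal K$ containing $b$, and $\rho>0$, with the following property. For every $\delta>0$ and all sufficiently small $t>0$, there is $c\in B(F(x),\delta)$ such that no point*

$$(c+b',\beta')\in\operatorname{int}\operatorname{epi}g\quad\text{with}\quad b'\in K,\ |\beta'-g(u)|<\rho\tag{2.9}$$

*is an obstacle for $g$ of type $(t,B(v,\varepsilon),\beta)$.*

*Proof.* Choose a basic neighbourhood $Y$ of $y$ inside the ball of Proposition 1, so small that

$$[F(x'+ty')-F(x')]/t\in B(v,\varepsilon/2)\tag{2.10}$$

for $y'\in Y$, $x'$ near $x$ and $t$ small. Take a rational $\gamma$ with $h_b^\uparrow(x;y)<\gamma<\alpha+\beta$. By (2.7), $b$ belongs to a set $Z=Z(W,Y,\gamma,\lambda)$ with $(x,h_b(x))\in W$. Let $K=\operatorname{cl}Z$, and choose $\rho$ so that

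$$B(x,\rho)\times(h_b(x)-2\rho,\ h_b(x)+2\rho)\subset W.$$

Let $\delta$ be given. For all small $t<\lambda$, Proposition 1 provides an obstacle $(x',\alpha')$ for $f$ of type $(t,Y,\alpha)$ such that (2.10) applies and

$$\|x'-x\|<\rho,\qquad|\alpha'-f(x)|<\rho,\qquad\|F(x')-F(x)\|<\delta.$$

Put $c=F(x')$ and consider a point (2.9). There is $b''\in Z$ with $\|b''-b'\|<t\varepsilon/2$ and $(c+b'',\beta')\in\operatorname{epi}g$. Then $(x',\alpha'+\beta')$ lies in $W\cap\operatorname{epi}h_{b''}$. Since $b''\in Z$, some $y'\in Y$ satisfies

$$h_{b''}(x'+ty')\le\alpha'+\beta'+t\gamma.$$

But $f(x'+ty')>\alpha'+t\alpha$, so $g(F(x'+ty')+b'')\le\beta'+t\beta$. By (2.10), the argument of $g$ here is $c+b'+tv'$ for some $v'\in B(v,\varepsilon)$. Thus the point (2.9) is not an obstacle. ∎

COROLLARY. *Let $x$ be admissible for $b$, let $g$ be Lipschitzian near $u$, and let $v=Ay$. Suppose that $h_b^\uparrow(x;y)<f^\uparrow(x;y)+\beta$ for a real $\beta$. Then there exist $K\in\mathcal K$ containing $b$, and $\rho>0$, such that for every $\delta>0$ one can find $t\in(0,\delta)$ and $c\in B(F(x),\delta)$ with*

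$$g(c+b'+tv)-g(c+b')\le t\beta\quad\text{for all }b'\in K\cap B(b,\rho).\tag{2.11}$$

*Proof.* Let $L$ be a Lipschitz constant for $g$ near $u$. Choose $\alpha<f^\uparrow(x;y)$ and $\beta_0<\beta$ with $h_b^\uparrow(x;y)<\alpha+\beta_0$, and then $\varepsilon$ with $(L+1)\varepsilon<\beta-\beta_0$. Apply the proposition to $\alpha,\beta_0,\varepsilon$.

If $\|b'-b\|$, $\delta$ and $t$ are small and $b'\in K$, the value $\beta'=g(c+b')+t\varepsilon$ satisfies (2.9). Hence $g(c+b'+tv')\le\beta'+t\beta_0$ for some $v'\in B(v,\varepsilon)$. Replacing $v'$ by $v$ costs at most $tL\varepsilon$. ∎

## 3. The reverse inclusion

Let us say that $g$ is *solid* at $u$ if every point of $\operatorname{epi}g$ near $(u,g(u))$ is a limit of interior points of $\operatorname{epi}g$. This is clearly true if $g$ is upper semicontinuous near $u$.

It is also true if $g$ is directionally Lipschitzian at $u$. Indeed, let $\bar\beta$ bound the quotient in the definition. For $(u',\beta')\in\operatorname{epi}g$ near $(u,g(u))$, the point $(u'+t\bar v,\ \beta'+t(\bar\beta+1))$ is interior to $\operatorname{epi}g$ for all small $t>0$.

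THEOREM 1. *There is a meagre set $M\subset E_1$ such that, for every $b\notin M$, the relations (2.5) and (2.6) hold at every admissible $x$ for which $g$ is solid at $u$. In particular, for $b\notin M$,*

$$\partial h_b(x)=\partial f(x)+A^*\partial g(u)\tag{3.1}$$

*at every admissible $x$ for which $g$ is directionally Lipschitzian at $u$ and (2.3) holds.*

*Proof.* Let $M$ be the union of the boundaries of the sets in $\mathcal K$. The boundary of a closed set is nowhere dense, so $M$ is meagre. (This device is familiar from generic continuity theorems such as Fort's [**8**].)

Suppose that $b\notin M$ and (2.5) fails. With $v=Ay$, there are real numbers such that

$$\alpha<f^\uparrow(x;y),\qquad\beta<\beta_1<g^\uparrow(u;v),\qquad h_b^\uparrow(x;y)<\alpha+\beta.$$

Let $B(v,2\varepsilon)$ be the ball given by Proposition 1 for $g$ and $\beta_1$. Let $K$ and $\rho$ be given by Proposition 2 for this $\varepsilon$. Since $b\in K\setminus M$, there is $\delta>0$ with $B(b,3\delta)\subset K$.

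For all small $t$ we have a point $c\in B(F(x),\delta)$ as in Proposition 2. For the same $t$ we have an obstacle $(u',\beta')$ for $g$ of type $(t,B(v,2\varepsilon),\beta_1)$, lying in the region where solidity applies, with $\|u'-u\|<\delta$ and $|\beta'-g(u)|<\rho/2$. Choose $(u'',\beta'')\in\operatorname{int}\operatorname{epi}g$ with

$$\|u''-u'\|<\min\{t\varepsilon,\delta\},\qquad|\beta''-\beta'|<\min\{t(\beta_1-\beta),\rho/2\}.$$

For $v''\in B(v,\varepsilon)$, the point $u''+tv''$ lies in $u'+tB(v,2\varepsilon)$. Therefore

$$g(u''+tv'')>\beta'+t\beta_1>\beta''+t\beta,$$

and $(u'',\beta'')$ is an obstacle of type $(t,B(v,\varepsilon),\beta)$. However, $b'=u''-c$ lies in $B(b,3\delta)\subset K$, so this obstacle has the form (2.9). This contradiction proves (2.5) and hence (2.6). The last assertion follows from (2.4). ∎

COROLLARY 1. *Let $C_1$ and $C_2$ be any subsets of $E$. For all $b$ outside a meagre set, the intersection $C=C_1\cap(C_2-b)$ satisfies*

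$$N_C(x)=N_{C_1}(x)+N_{C_2}(x+b),\qquad T_C(x)=T_{C_1}(x)\cap T_{C_2}(x+b)$$

*at every $x\in C$ such that $C_2$ is epi-Lipschitzian at $x+b$ and $T_{C_1}(x)$ meets $\operatorname{int}T_{C_2}(x+b)$.*

*Proof.* Apply (3.1) to the indicators, with $F$ the identity, and take polars. ∎

COROLLARY 2. *Let $g$ be locally Lipschitzian on a product $E\times P$ of separable Banach spaces. For all $p$ outside a meagre subset of $P$, and all $x\in E$, the subgradients of $g(\cdot,p)$ at $x$ are exactly the first components of the elements of $\partial g(x,p)$.*

*Proof.* Take $f=0$ and $F(x)=(x,0)$. By the Kuratowski–Ulam theorem [**11**, 8.41], for all $p$ outside a meagre set there is $b_1\in E$ with $(b_1,p)\notin M$. Apply (3.1) with $b=(b_1,p)$ at the point $x-b_1$. ∎

## 4. Exceptional sets of measure zero

Theorem 1 uses only the fact that an exceptional $b$ is not interior to $K$. We now look more closely at the shape of $K$ near $b$.

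For $v,w\in E_1$, call a Borel set $N\subset E_1$ *null along $(v,w)$* if

$$\{s\in\mathbf R^2\mid b+s_1v+s_2w\in N\}$$

has area zero for every $b$. Call a set *negligible* if, for each countable dense $D\subset E_1$, it is covered by countably many Borel sets, each null along some pair from $D$.

By Fubini's theorem, a negligible set is null for every σ-finite Borel measure whose null sets are preserved by the translations in a dense subspace. This includes Lebesgue measure in finite dimensions and every non-degenerate Gaussian measure [**3**].

A negligible set is also *Haar null*: it lies in a Borel set all of whose translates are null for one probability measure. We shall use Christensen's results [**4**] that Haar null sets form a σ-ideal, that in $\mathbf R^n$ they are the Lebesgue null sets, and that $S-S$ is a neighbourhood of $0$ whenever $S$ is Borel and not Haar null.

For $g$ Lipschitzian near $u$, the derivative of Michel and Penot [**13**] is

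$$g^\diamond(u;v)=\sup_w\ \limsup_{r\downarrow0}\frac{g(u+rw+rv)-g(u+rw)}{r}\le g^\circ(u;v).$$

Following Birge and Qi [**2**], we call $g$ *semiregular* at $u$ if $g^\diamond(u;\cdot)=g^\circ(u;\cdot)$. This holds if $g$ is regular at $u$ (take $w=0$) or if $-g$ is regular at $u$ (take $w=-v$). It also holds if $g(u+\cdot)-g(u)$ is positively homogeneous near $0$, and so for every piecewise affine function.

THEOREM 2. *For all $b$ outside a negligible set,*

$$h_b^\uparrow(x;y)\ge f^\uparrow(x;y)+g^\diamond(u;Ay)\quad\text{for all }y\tag{4.1}$$

*at every admissible $x$ for which $g$ is Lipschitzian near $u$. For such $b$ and $x$, equation (3.1) holds if $g$ is semiregular at $u$.*

*Proof.* For $K\in\mathcal K$, let $N(K,v,w)$ be the set of $b\in K$ such that $0$ is not a point of density of $\{s\in\mathbf R^2\mid b+s_1v+s_2w\in K\}$. This is a Borel set, and it is null along $(v,w)$ by Lebesgue's density theorem. Given a countable dense set $D$, we show that if (4.1) fails, then $b\in N(K,v,w)$ for some $K\in\mathcal K$ and $v,w\in D$.

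Choose $\beta_0<\beta<\beta_1<g^\diamond(u;Ay)$ with $h_b^\uparrow(x;y)<f^\uparrow(x;y)+\beta_0$. Take $K$ and $\rho$ from the corollary of Proposition 2, applied to $\beta_0$. Let $L$ be a Lipschitz constant for $g$ near $u$. By Lipschitz continuity, we can choose $v\in D$ near $Ay$, and $w\in D$, so that (2.11) holds for this $v$ and $\beta$, and so that

$$g(u+rw+rv)-g(u+rw)>r\beta_1\tag{4.2}$$

for arbitrarily small $r>0$. Fix $\eta\in(0,1)$ with

$$L\eta\,(2+2\|w\|+\|v\|)<(\beta_1-\beta)/2.$$

Take a small $r$ satisfying (4.2), and let $t$ and $c$ correspond to $\delta=\eta r$ in (2.11). For $s_2\in[r,(1+\eta)r]$, put $\theta(s)=g(c+b+sv+s_2w)$. Since $\|c+b-u\|<\eta r$, we get from (4.2)

$$\theta(r)-\theta(0)\ge r\beta_1-2L\eta r(1+\|w\|).$$

It follows that

$$\begin{aligned}\int_0^r\frac{\theta(s+t)-\theta(s)}{t}\,ds&=\frac1t\int_0^t[\theta(r+s)-\theta(s)]\,ds\\&\ge\theta(r)-\theta(0)-L\|v\|t\ \ge\ r\beta+\tfrac12r(\beta_1-\beta).\end{aligned}$$

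The integrand on the left never exceeds $\beta+L_1$, where $L_1=L\|v\|+|\beta|+1$. By (2.11), it is at most $\beta$ when $b+sv+s_2w\in K$. Hence the values $s\in[0,r]$ with $b+sv+s_2w\notin K$ have measure at least $\kappa r$, where $\kappa=(\beta_1-\beta)/(2L_1)$.

Integration over $s_2$ gives a subset of $[0,2r]^2$, of area at least $\kappa\eta r^2$, on which $b+s_1v+s_2w\notin K$. As $r$ can be arbitrarily small, $b\in N(K,v,w)$.

When $g$ is semiregular at $u$, (4.1) gives (2.5), and (2.4) holds as well. ∎

Semiregularity cannot be omitted from Theorem 2, as will be seen in § 6. For sums of Lipschitzian functions it can be omitted if the point is chosen before the translation.

THEOREM 3. *Let $f$ and $g$ be locally Lipschitzian on $E$. For each $x\in E$, the equation*

$$\partial\big(f+g(\cdot+b)\big)(x)=\partial f(x)+\partial g(x+b)\tag{4.3}$$

*holds for all $b$ outside a Haar null set.*

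*Proof.* Here $h_b=f+g(\cdot+b)$. Apply Theorem 2 to $g+f(\cdot-b)$, with the roles of the two functions exchanged. For all $b$ outside a Haar null set we obtain

$$h_b^\circ(x';y)\ge f^\diamond(x';y)+g^\circ(x'+b;y)\quad\text{for all }x',y.\tag{4.4}$$

It suffices to prove $h_b^\circ(x;y)\ge f^\circ(x;y)+g^\circ(x+b;y)$ for $y$ in a countable dense set, so we may fix $y$.

A difference quotient of $f$ in the direction $y$ is the mean of its derivative along a segment. There are therefore vectors $d_k\to0$ with

$$\liminf_k f^\diamond(x+d_k;y)\ge f^\circ(x;y).$$

For rational $\beta$ and $m\in\mathbf N$, consider the closed set $C_\beta=\{b\mid g^\circ(x+b;y)\ge\beta\}$ and its Borel subset

$$S_{\beta,m}=\{b\in C_\beta\mid b+d_k\notin C_\beta\text{ for all }k\ge m\}.$$

The difference set $S_{\beta,m}-S_{\beta,m}$ contains no $d_k$ with $k\ge m$. Thus it is not a neighbourhood of $0$, and $S_{\beta,m}$ is Haar null.

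If $b$ avoids all these sets, then $\limsup_k g^\circ(x+d_k+b;y)\ge g^\circ(x+b;y)$. The required inequality now follows from (4.4) with $x'=x+d_k$, because $h_b^\circ(\cdot;y)$ is upper semicontinuous. ∎

COROLLARY. *Let $f$ and $g$ be locally Lipschitzian on $\mathbf R^n$, and let $\mu$ be a σ-finite Borel measure. For Lebesgue almost every $b$, equation (4.3) holds at $\mu$-almost every $x$.*

*Proof.* For each $y$, the function $(x,b)\mapsto h_b^\circ(x;y)$ is Borel. So the set of pairs $(x,b)$ violating (4.3) is Borel, and Fubini's theorem applies. ∎

In several important cases the exceptional set has codimension at least one. A *Lipschitz hypersurface* is a set $\{z+\varphi(z)e\mid z\in H\}$, where $H$ is a closed hyperplane through $0$, $e\notin H$, and $\varphi\colon H\to\mathbf R$ is Lipschitzian.

THEOREM 4. *For all $b$ outside a countable union of Lipschitz hypersurfaces, (2.5) and (2.6) hold at every admissible $x$ where one of the following conditions is satisfied:*

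(a) *$g$ is Lipschitzian, and either convex or concave, near $u$;*

(b) *$F$ is the identity, $f$ is Lipschitzian near $x$, and $g$ is the indicator of a set epi-Lipschitzian at $u$;*

(c) *$F$ is the identity, and $f$ and $g$ are indicators of sets epi-Lipschitzian at $x$ and $u$, respectively.*

*Equation (3.1) then holds in cases* (a) *and* (b)*, and in case* (c) *if (2.3) is satisfied.*

*Proof.* Call $b\in K$ a *cone point* of $K$ if $K$ misses $b+(0,r)B(e,\eta)$ for some vector $e$ and some $r,\eta>0$. The cone points lie on countably many Lipschitz hypersurfaces, by the following standard argument (cf. Zajíček [**23**]).

We may take $e$ from a countable dense set, and $r$ and $\eta<\|e\|$ rational. Divide the corresponding cone points into countably many sets $S$ of diameter less than $r(\|e\|-\eta)$. No difference of two points of $S$ lies in $(0,\infty)B(e,\eta)$. If the points of $S$ are written as $z+\tau e$, with $z$ in a closed hyperplane $H$ complementary to $e$, this gives $|\tau-\tau'|\le\|z-z'\|/\eta$. Thus $S$ lies in the graph of a Lipschitzian function, which extends to $H$.

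It remains to connect a failure of (2.5) with a cone point.

*Case* (a). Put $v=Ay$. Choose $\beta<g^\circ(u;v)$ with $h_b^\uparrow(x;y)<f^\uparrow(x;y)+\beta$, and take $K$ as in (2.11). Let $L$ be a Lipschitz constant for $g$ near $u$, and let $2L\eta<g^\circ(u;v)-\beta$.

Suppose that $g$ is convex. Let $b'=b+rv'$ with $v'\in B(v,\eta)$ and $r$ small. Then

$$\frac{g(c+b'+tv)-g(c+b')}{t}\ge\frac{g(c+b')-g(c+b'-rv)}{r}.$$

As $c\to F(x)$, the right-hand side tends to a limit that is at least

$$[g(u+rv)-g(u)]/r-2L\eta\ \ge\ g^\circ(u;v)-2L\eta\ >\ \beta.$$

By (2.11), $b'\notin K$. Thus $b$ is a cone point of $K$.

If $g$ is concave, take $b'=b-rv'$. For $t<r$, the quotient on the left is at least $[g(c+b'+rv)-g(c+b')]/r$. Since $[g(u)-g(u-rv)]/r\ge g^\circ(u;v)$, the same conclusion follows.

*Cases* (b) *and* (c). Let $g=\psi_C$. We first show that

$$h_b^\uparrow(x;y)\ge f^\uparrow(x;y)\quad\text{for all }y\tag{4.5}$$

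unless $b$ is a cone point of some $K\in\mathcal K$. If (4.5) fails, Proposition 2 applies with some $\beta<0$ and $\varepsilon=1$. For $u'\in\operatorname{int}C$, the point $(u',t|\beta|/2)$ is interior to $\operatorname{epi}g$. It is an obstacle of the type in question, because $g\ge0$. Hence $c+K$ misses $\operatorname{int}C$. Letting $\delta\to0$, we see that $x+K$ misses $\operatorname{int}C$. Since $C$ contains a truncated open cone with vertex $x+b$, the point $b$ is a cone point of $K$.

Inequality (4.5) is (2.5) for $y\in T_C(u)$. For other $y$ we need $h_b^\uparrow(x;y)=\infty$. In case (b) this follows from (2.1), since adding a Lipschitzian function changes the subderivative by a finite amount. In case (c) it follows from (4.5) with the two sets exchanged, after countably many further hypersurfaces have been excluded.

The opposite inclusions are (2.4) and, in case (b), the sum rule with a Lipschitzian summand [**15**, Corollary 2 of Theorem 2]. ∎

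## 5. Composition of Lipschitzian mappings

In finite dimensions the inner mapping need not be differentiable. Let $JF(x)$ denote Clarke's generalized Jacobian of a locally Lipschitzian mapping $F$, the convex hull of the limits of derivatives $DF(x_j)$ with $x_j\to x$. It is unchanged if the $x_j$ are required to avoid a null set [**21**, **7**]. Consequently, for every matrix $\Lambda$,

$$\max_{A\in JF(x)}\langle\Lambda,A\rangle=\inf_{\varepsilon>0}\ \operatorname*{ess\,sup}_{B(x,\varepsilon)}\,\langle\Lambda,DF\rangle.\tag{5.1}$$

Equivalently, $JF(x)$ is the convex hull of the *essential values* of $DF$ at $x$. These are the matrices $A$ such that, for each $\varepsilon>0$, the set $\{\|DF-A\|<\varepsilon\}$ has positive measure in every neighbourhood of $x$.

Call an essential value *thick* if these sets all have positive upper density at $x$. Call $F$ *thick* at $x$ if $JF(x)$ is the convex hull of the thick values. All $C^1$ mappings and all piecewise affine mappings are thick everywhere. So are the mappings $(\sigma_1(x_1),\dots,\sigma_n(x_n))$ in which each $\sigma_i'$ has one-sided limits everywhere, since the derivative then has a limit in each orthant.

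THEOREM 5. *Let $F\colon\mathbf R^n\to\mathbf R^m$ and $G\colon\mathbf R^m\to\mathbf R^k$ be locally Lipschitzian, and let $H_b=G(F(\cdot)+b)$. For all $b$ outside a meagre set,*

$$JH_b(x)=\operatorname{co}\{RA\mid R\in JG(F(x)+b),\ A\in JF(x)\}\tag{5.2}$$

*at every $x$. For almost every $b$, (5.2) holds at every $x$ such that $G$ is thick at $F(x)+b$.*

*Proof.* For a rational ball $U$, a rational matrix $\Lambda$ and a rational $\gamma$, let

$$K=K(U,\Lambda,\gamma)=\{b\mid\langle\Lambda,DH_b\rangle\le\gamma\text{ almost everywhere in }U\}.$$

This set is closed, because $DH_b$ depends continuously on $b$ as a distribution. Put $u=F(x)+b$.

The inclusion $\subset$ in (5.2) is known for every $b$ [**9**]. It can also be seen as follows. Suppose that $\gamma$ exceeds the maximum of $\langle\Lambda,\cdot\rangle$ on the right-hand side. By Fubini's theorem, the classical chain rule applies to $H_{b'}$ at $x'$ for almost all $(x',b')$. Upper semicontinuity of $JF$ and $JG$ then shows, for a small $U\ni x$, that almost every $b'$ near $b$ is in $K$. Hence $b\in K$, and (5.1) gives the inclusion.

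Suppose the inclusion is strict. Then there are essential values $A$ of $DF$ at $x$ and $R$ of $DG$ at $u$, and rational $\Lambda$ and $\gamma$, such that

$$\max\langle\Lambda,JH_b(x)\rangle<\gamma<\langle\Lambda,RA\rangle.$$

If $G$ is thick at $u$, we can take $R$ to be thick. By (5.1), $b\in K=K(U,\Lambda,\gamma)$ for some $U\ni x$. Choose $\varepsilon$ so that $\langle\Lambda,R'A'\rangle>\gamma$ whenever $R'$ and $A'$ are within $\varepsilon$ of $R$ and $A$. Put

$$S=\{x'\in U\mid\|DF(x')-A\|<\varepsilon\},\qquad T=\{u'\mid\|DG(u')-R\|<\varepsilon\}.$$

For each $b'\in K$, the classical chain rule shows that $\{x'\in S\mid F(x')+b'\in T\}$ is null. By Fubini's theorem, $(F(x')+K)\cap T$ is null for almost every $x'\in S$. There are such $x'$ arbitrarily near $x$, and translation is continuous in $L^1_{\mathrm{loc}}$. Therefore

$$(F(x)+K)\cap T\quad\text{is a null set.}$$

Since $R$ is essential, $b$ cannot be an interior point of $K$. If $R$ is thick, $b$ cannot even be a point of density of $K$. There are only countably many sets $K$, so both assertions follow. ∎

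COROLLARY. *Let $G_1,\dots,G_p$ be composable locally Lipschitzian mappings between Euclidean spaces. Define $x_0=x$, $x_i=G_i(x_{i-1}+b_i)$ and $H(x)=x_p$. For all $(b_1,\dots,b_p)$ outside a meagre set,*

$$JH(x)=\operatorname{co}\{R_p\cdots R_1\mid R_i\in JG_i(x_{i-1}+b_i)\}\quad\text{for every }x.$$

*If the $G_i$ are thick everywhere, this holds for almost every $(b_1,\dots,b_p)$.*

*Proof.* The support functions of the two sides are Borel in $(x,b_1,\dots,b_p)$. The exceptional parameters thus form the projection of a Borel set, which is measurable and has the Baire property [**11**]. Now use induction on $p$ and Theorem 5, together with the theorems of Kuratowski–Ulam and Fubini. ∎

In contrast with [**1**, **12**], the biases $b_i$ are held fixed here, and the first assertion requires no piecewise structure. For the treatment of generalized Jacobians through support functions, see also [**10**].

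## 6. Which sets can be exceptional

For locally Lipschitzian $f$ and $g$ on $\mathbf R^n$, let $X(f,g)$ be the set of $b$ such that (4.3) fails for at least one $x$.

THEOREM 6. *Let $S\subset\mathbf R^n$.*

(a) *$S\subset X(f,g)$ for some Lipschitzian $f$ and $g$ if and only if $S$ is meagre. In particular, $X(f,g)$ can have full measure.*

(b) *$S\subset X(f,g)$ for some locally Lipschitzian $f$ and finite convex $g$ if and only if $S$ is covered by countably many Lipschitz hypersurfaces.*

*Proof.* Necessity follows from Theorems 1 and 4.

(a) Cover $S$ by compact nowhere dense sets $S_1\subset S_2\subset\cdots$ with $0\in S_1$. We first construct closed sets $P$ and $Q$ such that

$$Q-P=\mathbf R^n,\qquad P+S_k\text{ and }Q-S_k\text{ are nowhere dense for all }k.\tag{6.1}$$

Define integers $0=m_0<m_1<\cdots$ as follows. Given $m_{j-1}$, let $L_j=2^{-m_{j-1}}\mathbf Z^n$. The set $L_j+(S_j\cup-S_j)$ is closed and nowhere dense. Choose $z_j$ outside it, and take $m_j$ so large that the distance from $z_j$ to it, in the maximum norm, exceeds $2^{-m_j}$.

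Call the integers in $(m_{j-1},m_j]$ the $j$th block, and consider the sums $\sum_{i\ge1}2^{-i}\epsilon_i$ with $\epsilon_i\in\{0,1\}^n$. Let $-P$ consist of the sums whose digits vanish on all even blocks. Let $Q$ be $\mathbf Z^n$ plus the set of sums whose digits vanish on all odd blocks. Then $P$ is compact, $Q$ is closed, and $Q-P=\mathbf R^n$.

For even $j$, the set $P$ lies within $2^{-m_j}$ of $L_j$, so $P+S_j$ misses $z_j+L_j$. For odd $j$, the set $Q-S_j$ misses $z_j+L_j$ in the same way. The mesh of these lattices tends to zero, and (6.1) follows. In particular, $P$ and $Q$ are nowhere dense.

Take sequences $p_k\in P$ and $q_k\in Q$ that cluster at every point of $P$ and $Q$, respectively. Choose closed balls of positive radius, in the order $U_1,V_1,U_2,V_2,\dots$, such that:

- $U_k\subset B(p_k,1/k)$ misses $P\cup(Q-S_k)$, and also misses $U_i$ and $V_i-S_i$ for $i<k$;
- $V_k\subset B(q_k,1/k)$ misses $Q\cup(P+S_k)$, and also misses $V_i$ for $i<k$ and $U_i+S_i$ for $i\le k$.

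This is possible. In each line the first set to be avoided is closed and nowhere dense. The others are compact and, by the earlier choices, do not contain the centre $p_k$ or $q_k$. Considering $i\le j$ and $i>j$ separately, we find

$$U_i\cap(V_j-b)=\emptyset\quad\text{for }b\in S_k\text{ and }i,j\ge k.\tag{6.2}$$

Fix a smooth function $\theta$, supported in the open unit ball, whose derivative in the coordinate direction $e_1$ has maximum $1$. To a ball with centre $z$ and radius $r$, attach the function $r\theta((\cdot-z)/r)$. Let $f$ be the sum of the functions attached to the $U_k$, and $g$ the sum of those attached to the $V_k$. In each sum the supports are disjoint, so $f$ and $g$ are Lipschitzian.

Let $b\in S_k$, and write $b=q-p$ with $p\in P$ and $q\in Q$. Since the balls accumulate at $p$ and $q$, we have $f^\circ(p;e_1)\ge1$ and $g^\circ(q;e_1)\ge1$. Near $p$, the terms of $f+g(\cdot+b)$ with index less than $k$ vanish, and by (6.2) the remaining terms have disjoint supports. Hence $(f+g(\cdot+b))^\circ(p;e_1)\le1$, and $b\in X(f,g)$.

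(b) Suppose first that $S$ is compact and $-S\subset\{z+\varphi(z)e\mid z\in H\}$, where $\varphi$ has Lipschitz constant $L$. Put

$$\theta(z+\tau e)=\tau-\varphi(z),\qquad C=\{z+\tau e\mid\tau\ge L\|z\|\},$$

and let $f=\min\{\theta,0\}$ and $g=\operatorname{dist}(\cdot,C)$. Choose $\kappa\in(0,1)$ with $B(e,\kappa)\subset C$. Outside $C$, the gradient of $g$ is a unit vector in the polar of $C$, so the derivative of $g$ along $e$ is at most $-\kappa$ there.

For $b\in S$ and $x=-b$, we have $x+C\subset\{\theta\ge0\}$. The derivative of $f+g(\cdot+b)$ along $e$ is therefore at most $1-\kappa$ almost everywhere. But $f^\circ(x;e)=1$ and $g^\circ(0;e)=0$, so $b\in X(f,g)$.

In general, cover $S$ by compact sets $S_k$ of this kind, with associated functions $f_k$ and $g_k$. Choose points $p_k$, at mutual distances at least $3$, such that the sets $p_k-S_k$ are also at mutual distances at least $3$. The function

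$$g(z)=\sup_k\,\{\|z\|^2-\|z-p_k\|^2+g_k(z-p_k)\}$$

is convex. Since $0\le g_k\le\|\cdot\|$, it is finite and agrees with its $k$th term on $B(p_k,1)$. Using cut-off functions, choose a locally Lipschitzian $f$ equal to $f_k(\cdot-p_k)$ near $p_k-S_k$ for every $k$. Affine terms do not affect (4.3), so this equation fails at $p_k-b$ for each $b\in S_k$. ∎

Three examples show the need for other hypotheses made above.

EXAMPLE 1. *Piecewise smoothness cannot replace semiregularity in Theorem 2.* Let $S\subset\mathbf R$ be compact, nowhere dense and of positive measure. Let $\varphi\ge0$ be smooth with zero set $S$, and put

$$f(s,t)=\min\{\max\{t,0\},\varphi(s)\},\qquad g(s,t)=f(t,s).$$

For $s_0,t_0\in S$, take $x=(s_0,0)$, $b=(-s_0,t_0)$ and $y=(1,1)$. At $x+(\sigma,\tau)$, the derivative of $f$ along $y$ is $1$ where $0<\tau<\varphi(s_0+\sigma)$. That of $g(\cdot+b)$ is $1$ where $0<\sigma<\varphi(t_0+\tau)$. Outside these regions and a null set, the respective derivatives tend to $0$ as $(\sigma,\tau)\to0$.

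Both regions accumulate at the origin. They are disjoint near it, since $\varphi'$ vanishes on $S$. Thus $f^\circ(x;y)=g^\circ(x+b;y)=h_b^\circ(x;y)=1$, and $X(f,g)$ contains the set $(-S)\times S$ of positive area.

EXAMPLE 2. *Lower semicontinuity cannot replace solidity in Theorem 1.* Enumerate the rationals as $r_1,r_2,\dots$. Let $g(s,r_k)=-(2+\sin ks)/k$, and let $g=0$ elsewhere in $\mathbf R^2$. This function is lower semicontinuous. A sufficiently short step off the line $t=r_k$ raises $g$ by at least $1/(2k)$, while slopes equal to $1$ occur along that line at spacing $2\pi/k$. Hence $g^\uparrow(u;e_1)\ge1$ whenever $u_2$ is irrational.

Let $f$ be the indicator of the first axis and $F$ the identity. For irrational $b_2$ we have $h_b=f$, so (2.5) fails for $y=e_1$.

EXAMPLE 3. *Separability cannot be omitted.* Let $E=\ell^2(\Gamma)$ with $\Gamma$ uncountable. Let $\chi$ be Lipschitzian, equal to $1$ on $B(0,1)$ and to $0$ outside $B(0,2)$. Put

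$$f(x)=\sum_{\gamma\in\Gamma}\chi(x-10e_\gamma)\,|x_\gamma-10|,\qquad g=-f.$$

Every $b\in B(0,1)$ has some coordinate $b_\gamma=0$. Then $f+g(\cdot+b)$ vanishes near $10e_\gamma$, whereas the right-hand side of (4.3) at that point is the segment $[-2e_\gamma,2e_\gamma]$.

## 7. Application to substationary points

The optimality conditions obtained from (1.1) are necessary for substationarity. The results above show when they are also sufficient, so that the calculation introduces no spurious solutions.

THEOREM 7. *Let $E$ be a separable Banach space.*

(a) *Let $f$ be locally Lipschitzian and let $C\subset E$. For all $b$ outside a meagre set, the substationary points of $f+\psi_{C-b}$ are exactly the points $x\in C-b$ with*

$$0\in\partial f(x)+N_C(x+b).\tag{7.1}$$

*The exceptional set is negligible if $f$ is semiregular everywhere. It lies on countably many Lipschitz hypersurfaces if $C$ is epi-Lipschitzian at each of its points.*

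(b) *Let $f_1$ be a proper convex function and $f_2$ a finite continuous convex function. For all $b$ outside a countable union of Lipschitz hypersurfaces,*

$$\partial\big(f_1-f_2(\cdot+b)\big)(x)=\partial f_1(x)-\partial f_2(x+b)$$

*wherever $f_1(x)$ is finite. The substationary points of this difference are then exactly the solutions of*

$$\partial f_1(x)\cap\partial f_2(x+b)\ne\emptyset.\tag{7.2}$$

*Proof.* The first two assertions of (a) follow from Theorems 1 and 2, applied to $\psi_C+f(\cdot-b)$. The third is Theorem 4(b). For (b), apply Theorem 4(a) with $g=-f_2$. This function is locally Lipschitzian, and $\partial(-f_2)=-\partial f_2$. ∎

REMARK. Condition (7.1) is the conclusion of [**15**, Theorem 6], and (7.2) is the usual notion of a critical point in the minimization of a difference of convex functions. Theorem 7 identifies both with substationarity without assuming smoothness or semialgebraicity, and without showing that the singular sets of the data meet transversally.
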